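\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\fb}{\hat f^{b}_{n,h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}_{KL}}
\newcommand{\Dh}{\widehat{\mathcal{D}}_{KL}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Strong Consistency of a Bias Reduced Kernel Density Estimator and of its Kullback-Leibler Divergence Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the almost sure, uniform in bandwidth rate for the bias reduced kernel density estimator, stated by Ngom, Djibril Moussa and Nkurunziza after Einmahl and Mason. Talagrand's inequality and the moment bound for empirical processes are replaced by one resampling step and two union bounds. The rate, the range of bandwidths and the class of kernels are unchanged. As an application, we deduce the strong consistency of the Kullback-Leibler divergence (KLD) estimator and correct the rate announced for it.
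\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\R$. Xie and Wu \cite{XW} lowered the bias of the usual kernel estimator of $f$ by subtracting an estimate of its leading term. Ngom, Djibril Moussa and Nkurunziza \cite{NDN} studied the resulting estimator $\fb$. Their main theorem \cite[Theorem 1]{NDN} says that, almost surely and uniformly in the bandwidth $h$,
\[
\|\fb-\E\fb\|_\infty=O\left(\sqrt{\frac{\log(1/h)\vee\log\log n}{nh}}\right).
\]
They then apply it to a plug-in estimator of the Kullback-Leibler divergence \cite[Theorem 3]{NDN}.

Gin\'e and Guillou \cite{GG} obtained rates of this kind along a single sequence of bandwidths. Einmahl and Mason \cite{EM} made them uniform in $h$, and \cite{NDN} follows their proof. That proof combines Talagrand's inequality \cite{T} with a moment bound. The moment bound in turn needs an entropy bound for Rademacher processes, a uniform control of empirical second moments and the Hoffmann-J{\o}rgensen inequality. Portier \cite{Po} recently proved by elementary means a finite sample bound valid for all bandwidths. It concerns piecewise monotone kernels and has $\log n$ in place of $\log(1/h)\vee\log\log n$, so it does not give the rate above for slowly decreasing bandwidths.

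Our purpose is to prove the full theorem using only the inequalities of Markov and Doob and the Borel-Cantelli lemma. There are two observations. First, $n$ draws with replacement from a pool of $n^2$ observations involve no repetition with probability at least $1/2$. This reduces the problem to an iid sample from a law with at most $n^2$ atoms, and it carries along both the variance constraint and the maximum over partial sums. Second, for such a law two nets are enough, because the term $\log\log n$ pays for starting at the scale $h/\log n$.

Auxiliary samples go back to Vapnik and Chervonenkis \cite{VC}. Devroye \cite{De} used a pool of size $n^2$, and Massart \cite{Ma} combined a large pool with chaining; both sample without replacement. Csik\'os and Mustafa \cite{CM} showed, for finite set systems, the benefit of separating the reduction to a small ground set from the chaining. Our pair of nets is a single link of the classical chain, and the final dyadic blocking is that of \cite{EM}. Our contribution is to arrange these ideas so that no result of empirical process theory is needed.

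Two statements of \cite{NDN} require care. Theorem 1 is printed there without the conditions $\|f\|_\infty<\infty$ and $h\ge c\log n/n$. Both are used in its proof and appear in \cite{EM}. We keep them, and we show that the theorem is false without either one. The rate printed in Theorem 3 is false in general, so we prove a corrected version.

Section \ref{s2} recalls the estimator. Section \ref{s3} contains the whole proof of the main theorem, followed by a bound for the bias. The KLD estimator is treated in Section \ref{s4}, the counterexamples are in Section \ref{s5}, and Section \ref{s6} concludes.

\section{Background on the bias reduced kernel density estimator}\label{s2}

Let $K$ be a probability density on $\R$ with a locally absolutely continuous derivative, and let $\mu_2=\int u^2K(u)\,du$. The ordinary kernel estimator is $\hat f_{n,h}(x)=(nh)^{-1}\sum_{i\le n}K((x-X_i)/h)$. The bias reduced estimator is
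\begin{equation}\label{def}
\fb(x)=\hat f_{n,h}(x)-\frac{h^2}{2}\mu_2\hat f''_{n,h}(x)=\frac1{nh}\sum_{i=1}^n\varphi\Big(\frac{x-X_i}{h}\Big),\qquad \varphi=K-\frac{\mu_2}{2}K''.
\end{equation}
The main theorem uses only the last expression for $\fb$. The relation between $\varphi$ and $K$ matters only for the bias.

\section{Strong consistency of the density estimator}\label{s3}

Let $\Phi=\{\varphi((x-\cdot)/h):x\in\R,\ h>0\}$. We number the conditions as in \cite{NDN}.
\begin{itemize}
\item[(H.1)] $\int uK(u)\,du=0$ and $\mu_2<\infty$.
\item[(H.2)] $\gamma:=\|\varphi\|_\infty<\infty$ and $\|\varphi\|_2<\infty$.
\item[(H.3)] There are $C,\nu>0$ such that, for every probability measure $Q$ and every $0<\varepsilon<1$, the class $\Phi$ is covered by at most $C\varepsilon^{-\nu}$ balls of radius $\gamma\varepsilon$ in $L_2(Q)$.
\item[(H.4)] Each member of $\Phi$ is the pointwise limit of a sequence from a fixed countable class $\Phi_0\subset\Phi$.
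\end{itemize}
The further condition (H.5) of \cite{NDN}, that $f$ has four derivatives, will not be needed.

\begin{thm}\label{main}
Assume (H.2)--(H.4) and let $f$ be bounded. There is a constant $B$ such that, with probability 1, for all large $n$ and all $0<h\le1$,
\begin{equation}\label{allh}
nh\,\|\fb-\E\fb\|_\infty\le B\sqrt{(nh\vee\log n)\,\big(\log(1/h)\vee\log\log n\big)}.
\end{equation}
In particular, if $c>0$ and $c\log n/n\le a_n\le b_n\le1$ for large $n$, then with probability 1,
\begin{equation}\label{omega}
\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_n}\frac{\sqrt{nh}\,\|\fb-\E\fb\|_\infty}{\sqrt{\log(1/h)\vee\log\log n}}=:\omega\le\frac{B}{\sqrt{c\wedge1}}<\infty.
\end{equation}
\end{thm}

We prepare the proof with two lemmas. Let $\G$ be a countable class of measurable functions with values in $[-1,1]$. For a probability measure $Q$, write $Qg=\int g\,dQ$, and let $\Prob_Q$ indicate that the $X_i$ are iid with law $Q$. Put
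\[
\Delta_n^Q(g)=\max_{m\le n}\Big|\sum_{i=1}^m\big(g(X_i)-Qg\big)\Big|,\qquad
p_n(Q,v,t)=\Prob_Q\big\{\exists g\in\G:\ Qg^2\le v,\ \Delta_n^Q(g)>t\big\}.
\]
Let $\mathcal Q_n$ be the set of empirical measures of $n^2$ points, not necessarily distinct.

\begin{lem}[Resampling]\label{pool}
For every probability measure $P$, every $n\ge1$ and all $v,t>0$,
\[
p_n(P,v,t+5)\le4\sup_{Q\in\mathcal Q_n}p_n(Q,v+5/n,t).
\]
\end{lem}

\begin{pf}
Let $Y_1,\dots,Y_{n^2}$ be iid with law $P$, and let $Q$ be their empirical measure. Independently, draw iid uniform indices $I_1,\dots,I_n$ in $\{1,\dots,n^2\}$, and set $X_i=Y_{I_i}$. Consider the event
\[
E=\big\{\exists g\in\G:\ Qg^2\le v+5/n,\ \Delta^Q_n(g)>t\big\}.
\]
Given the $Y_j$, the $X_i$ are iid with law $Q$. So $\Prob(E)$ is at most the supremum in the statement.

Now condition on the indices instead. They are distinct with probability at least $1-\binom n2n^{-2}\ge1/2$. For distinct indices the $X_i$ are iid with law $P$, so with probability $p_n(P,v,t+5)$ some $g\in\G$ has $Pg^2\le v$ and $\Delta_n^P(g)>t+5$. Condition also on the $X_i$, and take the first such $g$ in an enumeration of $\G$. The $n^2-n$ unused $Y_j$ are still iid with law $P$. Hence, for $u=g$ and for $u=g^2$,
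\[
\E\big[(Qu-Pu)^2\,\big|\,(I_i,X_i)_{i\le n}\big]
=\frac{\big(\sum_{i\le n}(u(X_i)-Pu)\big)^2+(n^2-n)\operatorname{Var}_P(u)}{n^4}\le\frac5{n^2}.
\]
By Markov's inequality, $|Qg-Pg|$ and $|Qg^2-Pg^2|$ are both at most $5/n$ with conditional probability at least $3/5$. In that case $E$ occurs. Thus $\Prob(E)\ge\frac12\cdot\frac35\,p_n(P,v,t+5)$. \qed
\end{pf}

The second lemma uses Bernstein's inequality for one function: if $|u|\le2$, $Qu^2\le w$ and $s,w>0$, then
\begin{equation}\label{bern}
\Prob_Q\big\{\Delta^Q_n(u)>2\sqrt{nws}+4s\big\}\le2e^{-s}.
\end{equation}
We recall its proof. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Qe^{\pm\lambda(u-Qu)}\le e^{\lambda^2w}$ for $0<\lambda\le1/2$. Doob's maximal inequality gives $\Prob_Q\{\Delta_n^Q(u)>t\}\le2e^{n\lambda^2w-\lambda t}$, and we take $\lambda=\sqrt{s/(nw)}\wedge\frac12$.

\begin{lem}[Two nets]\label{nets}
Suppose that, for every $Q$ and $0<r\le1/2$, each subclass of $\G$ contains an $r$-net of itself in $L_2(Q)$ with at most $r^{-d}$ elements, where $d>0$. Let $\log n\ge5$ and $\log n/n\le v\le1$, and set
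\[
\kappa=2d+2,\qquad \eta=v/\log n,\qquad T=\sqrt{nv\log(1/\eta)}.
\]
Then $p_n(Q,2v,12\kappa T+2)\le4\eta^2$ for every $Q\in\mathcal Q_n$.
\end{lem}

\begin{pf}
We have $\eta\in[1/n,1/5]$, and $y\log(1/y)$ increases on this interval. So $T^2=(\log n)\,n\eta\log(1/\eta)\ge(\log n)^2$, and
\[
1\le\log(1/\eta)\le\log n\le T.
\]
In the class $\{g\in\G:Qg^2\le2v\}$, take an $\eta$-net $\G_1$ and an $n^{-2}$-net $\G_2$, with $|\G_1|\le\eta^{-d}$ and $|\G_2|\le n^{2d}$. For each $g_2\in\G_2$, fix $\pi g_2\in\G_1$ within distance $\eta$ of $g_2$. Every $g$ in the class can be written as
\[
g=\pi g_2+(g_2-\pi g_2)+(g-g_2),\qquad g_2\in\G_2,\quad Q(g-g_2)^2\le n^{-4}.
\]
As $\Delta_n^Q$ is subadditive, we bound the three terms separately.

Apply (\ref{bern}) to each member of $\G_1$, with $w=2v$ and $s=\kappa\log(1/\eta)$. Outside an event of probability at most $2\eta^{\kappa-d}\le2\eta^2$, every $g_2\in\G_2$ satisfies
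\[
\Delta_n^Q(\pi g_2)\le2\sqrt{2\kappa}\,T+4\kappa\log(1/\eta)\le6\kappa T.
\]
Apply (\ref{bern}) to each $g_2-\pi g_2$, with $w=\eta\ge\eta^2$ and $s=\kappa\log n$. Outside an event of probability at most $2n^{2d-\kappa}\le2\eta^2$, every $g_2\in\G_2$ satisfies
\[
\Delta_n^Q(g_2-\pi g_2)\le2\sqrt{\kappa nv}+4\kappa\log n\le6\kappa T.
\]
Finally, $Q$ is carried by atoms of mass at least $n^{-2}$. So $|g-g_2|\le1/n$ at each atom, and $\Delta_n^Q(g-g_2)\le2$. \qed
\end{pf}

\noindent\textit{Proof of Theorem \ref{main}.}
Let $P$ be the law of $X_1$. Set $M=\gamma\vee\big(\sqrt{2\|f\|_\infty}\,\|\varphi\|_2\big)$, $\G=\Phi_0/M$ and $g_{x,h}=\varphi((x-\cdot)/h)/M$. Then
\[
|g_{x,h}|\le1,\qquad Pg_{x,h}^2\le h\|f\|_\infty\|\varphi\|_2^2/M^2\le h/2.
\]
By (H.3), any subclass of $\G$ is covered by at most $C(2/r)^\nu$ balls of radius $r/2$. Choosing one of its members in each ball that meets it gives an $r$-net. So Lemma \ref{nets} applies with $d=2\nu+\log_2(C\vee1)$.

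Let $\log n\ge5$ and $\log n/n\le v\le1$. Then $5/n\le v$ and $\kappa T\ge7$, so the two lemmas give
\begin{equation}\label{key}
p_n\Big(P,\,v,\,13\kappa\sqrt{nv\log(v^{-1}\log n)}\Big)\le16\,(v/\log n)^2.
\end{equation}
The right side is summable over $n=2^k$ and $v=2^{-j}$, with $k\ge8$ and $j\ge0$. By the Borel-Cantelli lemma, with probability 1, for all large $N=2^k$ and all $v=2^{-j}\in[\log N/N,1]$,
\begin{equation}\label{dyad}
\Delta_N^P(g)\le13\kappa\sqrt{Nv\log(v^{-1}\log N)}\qquad\text{for all }g\in\G\text{ with }Pg^2\le v.
\end{equation}
This bound extends to every $g_{x,h}$ with $h\le v$. Indeed, by (H.4), $g_{x,h}$ is a pointwise limit of members of $\G$. By dominated convergence their means converge to $Pg_{x,h}$, and their second moments are eventually below $v$.

Given a large $n$ and $0<h\le1$, put $H=h\vee(\log n/n)$. Choose $N=2^k\in[n,2n)$ and $v=2^{-j}\in[H,2H)$. Then $v\in[\log N/N,1]$, and
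\[
Nv\le4(nh\vee\log n),\qquad\log(v^{-1}\log N)\le3\big(\log(1/h)\vee\log\log n\big).
\]
Since $nh\,|\fb(x)-\E\fb(x)|\le M\Delta_N^P(g_{x,h})$, the bound (\ref{dyad}) gives (\ref{allh}) with $B=46\kappa M$. For $h\ge c\log n/n$ we have $nh\vee\log n\le nh/(c\wedge1)$, and (\ref{omega}) follows. \qed

\begin{rmk}
As usual, the probability space is taken to be complete, so that the suprema in (\ref{omega}) are measurable. Finite permutations of the sample leave $\omega$ unchanged, so $\omega$ is almost surely constant by the Hewitt-Savage law. The real line was used only to bound $Pg_{x,h}^2$. Replacing $(x-\cdot)/h$ by $(x-\cdot)/h^{1/q}$ therefore proves \cite[Theorem 1]{EM} in $\R^q$ as well.
\end{rmk}

For the application to the KLD we also need the bias.

\begin{thm}\label{bias}
Assume (H.1) and (H.2), and let $f$ be Lipschitz with constant $\alpha$. Then $K'$ is integrable and, for all $h>0$,
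\[
\|\E\fb-f\|_\infty\le\alpha h\Big(\int|u|K(u)\,du+\frac{\mu_2}2\int|K'(u)|\,du\Big).
\]
\end{thm}

\begin{pf}
We have $K''=2(K-\varphi)/\mu_2\ge-2\gamma/\mu_2$, so $2K(u)\le K(u+t)+K(u-t)+2\gamma t^2/\mu_2$. Integrating over $t\in[0,1]$ shows that $K$ is bounded, and hence so is $K''$. Next, $0\le K(u+t)\le K(u)+tK'(u)+t^2\|K''\|_\infty/2$ for all $t$. This gives the classical Landau-Glaeser bound $(K')^2\le2\|K''\|_\infty K$. By the Cauchy-Schwarz inequality, $\int\sqrt K\le\sqrt{\pi(1+\mu_2)}$. So $K'$ is bounded and integrable.

A Lipschitz density is bounded and vanishes at infinity. One integration by parts therefore gives
\[
\E\fb(x)-f(x)=\int K(u)\big(f(x-hu)-f(x)\big)\,du-\frac{\mu_2h}{2}\int K'(u)f'(x-hu)\,du,
\]
where $|f'|\le\alpha$ almost everywhere. The bound follows. \qed
\end{pf}

\section{Strong consistency of the Kullback-Leibler divergence estimator}\label{s4}

In this section (H.1)--(H.4) hold and $f$ is Lipschitz. The sequences $0<a_n<b_n\le1$ satisfy $b_n\to0$ and $na_n/\log n\to\infty$. By Theorems \ref{main} and \ref{bias}, there is a constant $c_0>0$ such that, with probability 1, for large $n$,
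\begin{equation}\label{sup}
\sup_{a_n\le h\le b_n}\|\fb-f\|_\infty\le c_0r_n,\qquad r_n:=\sqrt{\frac{\log(1/a_n)\vee\log\log n}{na_n}}\vee b_n\longrightarrow0.
\end{equation}
Let $f_\theta$ be a candidate density, and put $\ell=\log(f/f_\theta)$ on $\{f>0\}$. We assume that $\D(f,f_\theta)=\int f\ell$ is finite. Then $\int f|\ell|<\infty$, because $-f\ell\le f_\theta$. Given positive thresholds $\varepsilon_n\to0$, the estimator of \cite{NDN} is
\[
\Dh(\fb,f_\theta)=\int_{A_n}\fb\log\frac{\fb}{f_\theta},\qquad A_n=\{x:\fb(x)\ge\varepsilon_n\}.
\]
Theorem 3 of \cite{NDN} asserts that the error is $O(r_n)$ for any thresholds. Proposition \ref{counter}(c) below disproves this. The rate has to reflect the thresholding, as it does for the entropy estimator of Bouzebda and Elhattab \cite{BE}.

\begin{thm}\label{kl}
Suppose that $\varepsilon_n\ge2c_0r_n$ for large $n$. With probability 1, for large $n$,
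\begin{equation}\label{klb}
\sup_{a_n\le h\le b_n}\big|\Dh(\fb,f_\theta)-\D(f,f_\theta)\big|\le c_0r_n\int_{\{f\ge\varepsilon_n/2\}}(2+|\ell|)+\int_{\{0<f<2\varepsilon_n\}}f|\ell|.
\end{equation}
The right side tends to $0$ if $r_n/\varepsilon_n\to0$. It is $O(r_n)$ if $\int_{\{f>0\}}(1+|\ell|)<\infty$ and $\varepsilon_n=O(r_n)$.
\end{thm}

One numerical inequality is enough for the proof.

\begin{lem}\label{num}
For all $u,y,z>0$,
\[
\Big|u\log\frac uz-y\log\frac yz\Big|\le|u-y|\Big(1+\Big|\log\frac yz\Big|\Big)+\frac{(u-y)^2}{y}.
\]
\end{lem}

\begin{pf}
The difference on the left equals $(u-y)\log(y/z)+u\log(u/y)$. From $1-y/u\le\log(u/y)\le u/y-1$ we get $0\le u\log(u/y)-(u-y)\le(u-y)^2/y$. \qed
\end{pf}

\noindent\textit{Proof of Theorem \ref{kl}.}
By (\ref{sup}), $\{f\ge2\varepsilon_n\}\subset A_n\subset\{f\ge\varepsilon_n/2\}$, and $|\fb-f|\le c_0r_n\le f$ on $A_n$. Lemma \ref{num} then gives
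\begin{equation}\label{inside}
\Big|\Dh(\fb,f_\theta)-\int_{A_n}f\ell\Big|\le c_0r_n\int_{\{f\ge\varepsilon_n/2\}}(2+|\ell|)\le\frac{2c_0r_n}{\varepsilon_n}\Big(2+\int f|\ell|\Big).
\end{equation}
Adding the integral of $f|\ell|$ over the complement of $A_n$ proves (\ref{klb}). The last term of (\ref{klb}) tends to $0$ by dominated convergence, and it is at most $2\varepsilon_n\int_{\{f>0\}}|\ell|$. Together with (\ref{inside}), this gives the two remaining assertions. \qed

\begin{rmk}
The argument of \cite{NDN} integrates $f\ell$ over $A_n$ only. It also takes $f+1/f$ and $f_\theta+1/f_\theta$ to be integrable on $\R$, which is impossible since both are at least $2$. Suppose instead that they are integrable on a set $S$. Then so are $1+|\ell|$ and $1/f$. Lemma \ref{num} and (\ref{sup}) give $\int_{A_n\cap S}|\fb\log(\fb/f_\theta)-f\ell|=O(r_n)$ almost surely, uniformly in $h$ and for any thresholds. So this reading of the claim is covered as well.
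\end{rmk}

\section{Necessity of the corrections}\label{s5}

Nothing in this section is used in the proofs above. Let $K$ be a smooth symmetric density supported in $(-1/2,1/2)$. Then $\varphi$ is continuous and of bounded variation, so (H.1)--(H.4) hold; for (H.3), see \cite[Lemma 22]{NP}. The densities below are smooth, so (H.5) holds too.

\begin{prop}\label{counter}
For this kernel, the following statements hold with probability 1.
\begin{itemize}
\item[(a)] Let $f$ be a smooth bounded density equal to $1$ on $[0,1/2]$. If $\liminf na_n/\log n=0$, then $\omega=\infty$.
\item[(b)] Let $f$ be a smooth unbounded density, $a_n=\log n/n$ and $b_n=1$. Then $\omega=\infty$.
\item[(c)] Let $f$ and $f_\theta$ be the centered normal densities with variances $1$ and $1/2$. Take $b_n=2a_n=n^{-1/3}$ and $\varepsilon_n=1/\log n$. Then the left side of (\ref{klb}), divided by $r_n$, tends to infinity.
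\end{itemize}
\end{prop}

\begin{pf}
(a) Take $h=a_n$ along a subsequence on which $nh/\log n\to0$. Put $L=\log(1/h)$, $\rho=nh/L$ and $k=\lceil\rho^{1/4}L\rceil$. Then $L\ge\frac12\log n$ eventually, $\rho\to0$, $k=o(n)$ and $kh\to0$. Since $\int\varphi=1$, the set $\{\varphi\ge1/2\}$ has Lebesgue measure $\beta>0$.

Place $J=\lfloor1/(2h)\rfloor$ disjoint open intervals of length $h$ in $[0,1/2]$, with centers $x_j$. Let $E_j$ be the event that the $j$th interval contains exactly $k$ of the $n$ observations, each with $\varphi((x_j-X_i)/h)\ge1/2$. For large $n$ and $j\ne j'$, the multinomial formula gives
\[
q:=\Prob(E_j)=\binom nk(\beta h)^k(1-h)^{n-k}\ge\Big(\frac{\beta nh}{k}\Big)^ke^{-2nh},\qquad
\Prob(E_j\cap E_{j'})\le q^2(1-h)^{-2k}.
\]
If $k=1$, then $nh\le1$ and $Jq\ge\beta ne^{-2}/4$. If $k\ge2$, then $k\le2\rho^{1/4}L$, so
\[
\log(1/q)\le2\rho^{1/4}L\log\big(2\beta^{-1}\rho^{-3/4}\big)+2\rho L=o(L),
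\]
while $J\ge e^L/4$. In both cases $Jq\to\infty$. By Chebyshev's inequality, the probability that no $E_j$ occurs is at most $(Jq)^{-1}+(1-h)^{-2k}-1\to0$. On $E_j$, the ratio in (\ref{omega}) is at least
\[
\frac{k/2-nh}{\sqrt{nhL}}\ge\frac12\rho^{-1/4}-\rho^{1/2}.
\]
So the ratio tends to infinity in probability along the subsequence, and almost surely along a further one.

(b) Fix $x$ and $h\le1$. The Hartman-Wintner law of the iterated logarithm gives $\omega^2\ge2h^{-1}\operatorname{Var}\varphi((x-X_1)/h)$ almost surely. Letting $h\to0$ along a sequence gives $\omega^2\ge2f(x)\|\varphi\|_2^2$. Now let $x$ run through a sequence on which $f\to\infty$.

(c) Here $r_n=O(n^{-1/3}\sqrt{\log n})$ and $\ell(x)=(x^2-\log2)/2$. For large $n$, the complement of $A_n$ lies in $\{f<2\varepsilon_n\}$, where $\ell\ge1$. It contains $\{\varepsilon_n/4\le f<\varepsilon_n/2\}$, a set of measure at least $\varepsilon_n/4$ because $|f'|\le1$. By (\ref{inside}),
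\[
\D(f,f_\theta)-\Dh(\fb,f_\theta)\ge\frac{\varepsilon_n^2}{16}-O\Big(\frac{r_n}{\varepsilon_n}\Big)=\frac{1-o(1)}{16(\log n)^2},
\]
which is of larger order than $r_n$. \qed
\end{pf}

\section{Conclusion}\label{s6}

The uniform in bandwidth rate for the bias reduced kernel density estimator follows from one resampling step and Bernstein's inequality on two finite nets. The argument covers every kernel allowed by (H.2)--(H.4) and every bounded density, and its lower limit on the bandwidth cannot be relaxed. Strong consistency of the KLD estimator then follows from one numerical inequality, provided the threshold decreases more slowly than the uniform error of the density estimator.

\end{document}
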